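# One Prediction for Three Averages of F1 Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilabel predictions are routinely scored by micro, macro and per instance F1, and the three scores are maximized by different predictions. We ask how much of each optimum a single prediction can retain. For independent labels with known probabilities, and in the limit of large batches, we determine the best guarantee for every pair of averages. A fraction $y$ of the best expected macro F1 is always compatible with a fraction $(1-y)^2$ of the best expected micro F1, and this whole curve is optimal. The best common fraction is therefore $(3-\sqrt5)/2\approx0.382$, whereas maximizing a weighted sum of the two scores guarantees no positive fraction. The same results hold for micro and per instance F1. For macro and per instance F1, the best common fraction is exactly $1/3$, by a new bound on cuts in acyclic bipartite digraphs. For all three averages together, it lies between $0.232$ and $0.268$.

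**Keywords:** evaluation methodology, F1 score, multilabel classification, thresholding, directed cuts

## 1 Introduction

A multilabel system usually submits one matrix of predictions and receives several scores. Micro F1 treats the matrix as a single list, macro F1 averages over its columns (labels), and per instance F1 averages over its rows (examples).

Lipton, Elkan and Narayanaswamy [10] showed that these scores pull the predictions in different directions, even when the probabilities are known. The optimal threshold for a large batch is half the best F1 attainable on that batch. Each entry belongs to three batches: its row, its column and the whole matrix. It therefore faces three thresholds. In their Medline study, the rule for macro F1 assigned the label "Platypus" to more than a third of the test documents, while the rule for micro F1 showed no such behavior. They used a separate decision rule for each average.

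In this paper, we ask whether one prediction can be good for all the averages. We measure a prediction by the fraction of each optimum that it attains, and we seek the largest fraction that can always be attained simultaneously. In the limit defined in Section 2, the answers are as follows.

| Averages | Always attainable | Cannot be exceeded in general |
|---|---|---|
| Micro and macro | $(3-\sqrt5)/2$ | $(3-\sqrt5)/2$ |
| Micro and per instance | $(3-\sqrt5)/2$ | $(3-\sqrt5)/2$ |
| Macro and per instance | $1/3$ | $1/3$ |
| All three | $\sqrt3-3/2$ | $2-\sqrt3$ |

The guarantees for pairs hold for every finite matrix, with explicit error terms. All results concern the exact expectation of F1.

A coin toss between two optimal predictions earns half of each optimum on average. This does not answer the question, because both outcomes of the toss can be nearly worthless for one of the scores. Our guarantees apply to the matrix that is actually submitted.

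## 2 Definitions of the Performance Metrics

Consider $n$ instances and $m$ labels. Each entry $e$ of the $n\times m$ matrix is positive with a known probability $p_e$, independently of the others. Let $G$ be the random set of positive entries, and write $p(S)=\sum_{e\in S}p_e$.

A *line* is a row or a column. A *block* is a line or the whole matrix. The *mass* of a block $Q$ is $a_Q=p(Q)$, and $B>0$ denotes the mass of the whole matrix. The expected F1 of predicting the set $S\subseteq Q$ is
$$
f_Q(S)=\mathbb E\,\frac{2|S\cap G|}{|S|+|G\cap Q|},\qquad f_Q(\emptyset)=0 .
$$
Its maximum over $S$ is $f_Q^*\le1$.

### 2.1 The Three Averages

A prediction is a set $P$ of entries, and $P_v$ is its part in the line $v$. We write $\mathrm{Micro}(P)$ for its expected F1 on the whole matrix, and
$$
\mathrm{Macro}(P)=\frac1m\sum_{\text{columns }j}f_j(P_j),\qquad
\mathrm{Inst}(P)=\frac1n\sum_{\text{rows }i}f_i(P_i).
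$$
A star denotes the maximum over all predictions. The fractions attained by $P$ are
$$
x=\frac{\mathrm{Micro}(P)}{\mathrm{Micro}^*},\qquad
y=\frac{\mathrm{Macro}(P)}{\mathrm{Macro}^*},\qquad
z=\frac{\mathrm{Inst}(P)}{\mathrm{Inst}^*}.
$$

We call a sequence of probability matrices *large* if
$$
m\,\mathrm{Macro}^*\to\infty,\qquad n\,\mathrm{Inst}^*\to\infty,\qquad B/(n+m)\to\infty .
$$
The first two conditions ensure that no single line dominates an average. The third says that rows and columns have many positives on average.

### 2.2 Basic Properties of Expected F1

Order all entries by decreasing probability, breaking ties once and for all. An *initial segment* of a block consists of its first few entries in this order. For $e\in Q$ and $k\ge1$, put
$$
w_Q(e,k)=\mathbb E\,\frac{2\cdot\mathbf 1(e\in G)}{k+|G\cap Q|}.
$$
Part (c) of the next lemma is due to Lewis [8].

**Lemma 1.** *Let $S$ be a nonempty subset of a block $Q$.*

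*(a) If $S'\subseteq S$, then $f_Q(S')\ge\sum_{e\in S'}w_Q(e,|S|)$, with equality for $S'=S$.*

*(b) We have*
$$
\frac{2p(S)}{|S|+a_Q+1}\le f_Q(S)\le\frac{2p(S)}{\max\{|S|,\ |S|+a_Q-1\}}.
$$

*(c) Some initial segment of $Q$ attains $f^*_Q$.*

*Proof.* We have $f_Q(S)=\sum_{e\in S}w_Q(e,|S|)$, and $w_Q(e,k)$ is nonincreasing in $k$. This gives (a).

Let $A$ count the positives in $Q\setminus\{e\}$. Then $w_Q(e,k)=2p_e\,\mathbb E[1/(k+1+A)]$ and $a_Q-1\le\mathbb EA\le a_Q$. Jensen's inequality gives the lower bound in (b). For the upper bound, independence gives
$$
\mathbb E\frac{A}{k+A}=\sum_{e'\in Q\setminus\{e\}}p_{e'}\,\mathbb E\frac1{k+1+A-\mathbf 1(e'\in G)}\ \ge\ \mathbb EA\cdot\mathbb E\frac1{k+1+A}.
$$
Adding $\mathbb E[k/(k+A)]\ge k\,\mathbb E[1/(k+1+A)]$ shows that $\mathbb E[1/(k+1+A)]\le1/(k+\mathbb EA)$. This proves (b).

Finally, $w_Q(e,k)-w_Q(e',k)=2(p_e-p_{e'})\,\mathbb E[1/(k+1+A')]$, where $A'$ counts the positives in $Q\setminus\{e,e'\}$. Hence the first $k$ entries form a best set of size $k$. ∎

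Let $O_v$ be the shortest optimal initial segment of the line $v$, and let $M$ be that of the whole matrix. The set $M$ is nonempty and contains no entry of probability zero. The sets $O_v$ and $M_v$ are nested. We call $v$ *high* if $O_v\subsetneq M_v$, since its own threshold is then higher than the micro threshold. Otherwise we call it *low*.

**Lemma 2.** *(a) If $S\subseteq O_v$ is an initial segment of $v$ of length $k$, then*
$$
f_v(S)\ge\frac{k}{k+a_v+1}f_v^*.
$$
*(b) Every prediction $P$ satisfies*
$$
x\ge\frac{p(P\cap M)}{p(M)}\cdot\frac{B}{B+|P\setminus M|+2}.
$$

*Proof.* For (a), assume $k\ge1$ and let $\mu=p(O_v)/|O_v|$. Then $p(S)\ge k\mu$, and Lemma 1(b) gives $f_v^*\le2\mu$ and $f_v(S)\ge2k\mu/(k+a_v+1)$.

For (b), the same lemma gives
$$
\mathrm{Micro}(P)\ge\frac{2p(P\cap M)}{|M|+|P\setminus M|+B+1},\qquad
\mathrm{Micro}^*\le\frac{2p(M)}{|M|+B-1}.
$$
Divide, and use $|M|\ge1$. ∎

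## 3 Prior Work

Maximizing one F1 score is well understood. Lewis [8] reduced the problem for independent labels to choosing an initial segment, and Ye et al. [15] find the best one in quadratic time. The question studied here comes from the comparison of optimal thresholds in [10].

Conflicts between multilabel metrics have been studied through the regret of an exact optimizer. Dembczyński et al. [4] compare Hamming loss with subset 0/1 loss. Waegeman et al. [12] bound the per instance F1 regret of predictions that are optimal for other losses. These results describe the ends of a trade-off, while we study the best compromise.

Two papers identify settings in which the averages agree. Koyejo et al. [6] obtain the same optimal classifier for micro and instance averaging when the metrics are applied to population confusion matrices. This differs from averaging the F1 scores of individual rows. Wu and Zhou [13] show that scores which separate positives from negatives in every row and column can be thresholded to optimize each average. We assume no such separation.

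Threshold selection for rare labels is studied by Yang [14] and by Fan and Lin [5]. Lin and Lin [9] tune thresholds for micro and macro F1 jointly. Our cap on the number of predictions for a label resembles Yang's proportional rule, PCut. We know of no earlier guarantee of a constant fraction of two optimal F1 averages for arbitrary probability matrices.

Section 5 uses directed cuts. Every digraph has a directed cut with a quarter of its arcs, and Alon et al. [2] showed that this constant is optimal even for acyclic digraphs. Lee, Loh and Sudakov [7] study partitions with many arcs crossing in each direction. Our problem differs in that one directed cut must serve two prescribed sets of arcs. We round fractional solutions in the manner of Ageev and Sviridenko [1]. Section 6 fixes influential variables and randomizes the rest, a device also used by Bhangale, Kopparty and Sachdeva [3].

## 4 The Optimal Trade-off Between Micro and Macro F1

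Micro and macro F1 disagree in two ways. A high label prefers to drop entries that supply true positives to micro F1. A low label, such as "Platypus", prefers to add entries that enlarge the denominator of micro F1. The following theorem pays a factor $1-\theta$ for each.

**Theorem 1.** *For every probability matrix and every $\theta\in[0,1)$, there is a prediction $P$, consisting of an initial segment of each column, with*
$$
\mathrm{Macro}(P)\ge\theta\,\mathrm{Macro}^*-\frac1m,\qquad
\mathrm{Micro}(P)\ge(1-\theta)^2\frac{B}{B+m+2}\,\mathrm{Micro}^* .
$$

*Proof.* Every high column has $f_j^*>0$. Let $F$ be the sum of $f_j^*$ over the high columns, and sort these columns by increasing $p(M_j)/f_j^*$. Let $H$ be the longest prefix with $\sum_{j\in H}f_j^*\le\theta F$. The maximality of $H$ and the sorting give, respectively,
$$
\sum_{j\in H}f_j^*\ge\theta F-1,\qquad \sum_{j\in H}p(M_j)\le\theta\,p(M).
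$$
Predict $O_j$ for $j\in H$, and $M_j$ for the other high columns.

For a low column, let $K=\theta/(1-\theta)$ and $k_j=\lceil K(a_j+1)\rceil$. Predict the initial segment of length
$$
\max\{|M_j|,\ \min(|O_j|,k_j)\}.
$$
This segment lies within $O_j$, and it either equals $O_j$ or has length at least $k_j$. By Lemma 2(a), it scores at least $\theta f_j^*$. Summing over columns gives the macro bound.

Entries of $M$ are dropped only in the columns of $H$, so $p(P\cap M)\ge(1-\theta)p(M)$. Also $|P\setminus M|\le K(B+m)+m$, so
$$
B+|P\setminus M|+2\le\frac{B+m+2}{1-\theta}.
$$
Lemma 2(b) gives the micro bound. ∎

The two losses can occur together, even when all labels have asymptotically the same base rate.

**Theorem 2.** *There is a large sequence of matrices on which $\sqrt x+y\le1+o(1)$, uniformly over all predictions.*

*Proof.* Let $T\to\infty$ through the integers, and take $n=T^5$. There are two kinds of column.

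- Each of $T^2$ *informative* columns has one entry of probability $1$, has $T^3$ entries of probability $T^{-2}$, and is otherwise zero.
- Each of $T^5$ *uninformative* columns has probability $T^{-4}$ in every entry.

Thus $B=T^6+T^3+T^2$. We use Lemma 1(b) throughout.

Predicting the certain entries and all the uninformative columns shows that $m\,\mathrm{Macro}^*\ge(4-o(1))T$ and $n\,\mathrm{Inst}^*\ge(2-o(1))T$. So the sequence is large. Predicting the nonzero entries of the informative columns shows that $\mathrm{Micro}^*\ge(2-o(1))T^{-3}$.

Suppose that $P$ contains $\alpha T^5$ entries of probability $T^{-2}$ and $\kappa T^6$ entries of the uninformative columns. Put $\beta=1/(1+\kappa)$, so that $\alpha,\beta\in[0,1]$. Then
$$
\mathrm{Micro}(P)\le\frac{2(T^2+\alpha T^3+\kappa T^2)}{(1+\kappa)T^6}=2T^{-3}\left(\alpha\beta+\frac1T\right).
$$
An informative column with $k$ predicted entries of probability $T^{-2}$ scores at most
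$$
\frac2{k+T}+\frac2{T^2}\le\frac2T\left(1-\frac k{T^3}\right)+O(T^{-2}),
$$
by convexity on $[0,T^3]$. These columns total at most $2T(1-\alpha)+O(1)$.

An uninformative column with $k$ predictions scores at most $2T^{-4}k/(k+T-1)$. By concavity, these columns total at most $2T(1-\beta)+O(1)$. Hence
$$
x\le\alpha\beta+o(1),\qquad y\le1-\frac{\alpha+\beta}2+o(1).
$$
The claim follows from $\sqrt{\alpha\beta}\le(\alpha+\beta)/2$. ∎

**Corollary 1.** *The largest constant $c$ such that $\min(x,y)\ge c-o(1)$ is attainable on every large sequence is $(3-\sqrt5)/2$. The same holds for $\min(x,z)$.*

*Proof.* Solve $(1-c)^2=c$ and apply Theorems 1 and 2. Transposing the matrix exchanges $y$ and $z$. ∎

A natural way to seek a compromise is to maximize a weighted sum of the two scores. This can fail even when the weights are chosen after seeing the probabilities.

**Corollary 2.** *On the matrices of Theorem 2, every maximizer of every nonzero, nonnegative linear combination of $\mathrm{Micro}$ and $\mathrm{Macro}$ has $\min(x,y)=o(1)$.*

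*Proof.* Write the objective as $\lambda x+\lambda'y$. Its maximum is at least $\max(\lambda,\lambda')$, so a maximizer has $x+y\ge1$. Theorem 2 then gives $\sqrt x-x=o(1)$. Thus $x$ is near $0$, or else $x$ is near $1$ and $y$ is near $0$. ∎

## 5 Macro and Per Instance F1

We now consider conflicts between rows and columns. Our approach is to *protect* some lines, meaning that a protected line $v$ receives predictions only from $O_v$. A disputed entry is predicted when the line that wants it is protected and the other line through it is not.

Choosing the protected lines is a directed cut problem. The *cut* of a vertex set $U$ consists of the arcs from $U$ to its complement.

**Lemma 3.** *Consider an acyclic bipartite digraph with sides $I,J$ and nonnegative arc weights. Let $W_I$ and $W_J$ be the total weights of the arcs leaving $I$ and $J$, and suppose that the weight leaving each vertex is at most $1$. Then some cut contains weight at least $W_I/3-1$ from the arcs leaving $I$, and at least $W_J/3-1$ from the arcs leaving $J$.*

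*Proof.* If one total is zero, take $U$ to be the other side. Otherwise, for $\pi\in[0,1]^{I\cup J}$, define
$$
Y(\pi)=\frac1{W_I}\sum_{i\to j}w_{ij}\,\pi_i(1-\pi_j),\qquad
Z(\pi)=\frac1{W_J}\sum_{j\to i}w_{ji}\,\pi_j(1-\pi_i),
$$
where $i\in I$, $j\in J$, and $w$ denotes arc weight. We first find $\pi$ with $Y,Z\ge1/3$, and then round it.

*Choosing a dividing point.* List the vertices $v_1,\dots,v_N$ so that all arcs point forward. For $s\in[0,N]$, call $v_k$ *early* with probability $\min\{1,\max\{0,s-k+1\}\}$, and *late* otherwise. At most one vertex is random, and no arc runs from a late vertex to an early one.

Among the arcs leaving $I$, let $L$, $X$ and $R$ be the expected fractions of weight with two, one and no early ends. Define $L',X',R'$ in the same way for the arcs leaving $J$. All six are continuous in $s$. At $s=0$ we have $R=R'=1$, and at $s=N$ we have $L=L'=1$. We can therefore choose $s$ with
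$$
\max(L,L')=\max(R,R')=:h .
$$

Give the value $\alpha_1$ to early vertices of $I$ and $\alpha_2$ to late ones. Give the values $\beta_1,\beta_2$ to the vertices of $J$ in the same way. Let $\pi_v$ be the expected value given to $v$. Then
$$
\begin{aligned}
Y&=L\,\alpha_1(1-\beta_1)+X\,\alpha_1(1-\beta_2)+R\,\alpha_2(1-\beta_2),\\
Z&=L'\beta_1(1-\alpha_1)+X'\beta_1(1-\alpha_2)+R'\beta_2(1-\alpha_2).
\end{aligned}
$$

*Choosing the four values.* We list them as $(\alpha_1,\beta_1,\alpha_2,\beta_2)$. If $h\le1/3$, then $(1,1,0,0)$ gives $Y=X\ge1/3$ and $Z=X'\ge1/3$.

Suppose that $h>1/3$. If $L=R'=h$, take $(1,0,0,1)$. If $L'=R=h$, take $(0,1,1,0)$. In both cases $Y=Z=h$.

Up to exchanging the sides, the remaining case is $L=R=h$. Put $\lambda=1/(3h)<1$ and consider three choices.

| $(\alpha_1,\beta_1,\alpha_2,\beta_2)$ | $Y$ | $Z$ |
|---|---|---|
| $(1,\,1-\lambda,\,0,\,1)$ | $h\lambda$ | $R'+X'(1-\lambda)$ |
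| $(0,\,1,\,\lambda,\,0)$ | $h\lambda$ | $L'+X'(1-\lambda)$ |
| $(1,\,\lambda,\,1-\lambda,\,0)$ | $1-2h\lambda$ | $X'\lambda^2$ |

Each choice has $Y=1/3$. The three values of $Z$ sum to $1+X'(1-\lambda)^2\ge1$, so one of them is at least $1/3$.

*Rounding.* With the coordinates in $J$ fixed, $Y$ and $Z$ are affine in the coordinates in $I$. If two of the latter are fractional, there is a nonzero direction in those two coordinates along which $Z$ is constant and $Y$ does not decrease. Move in this direction until one of them is integral, and repeat.

At most one fractional coordinate in $I$ remains. Setting it to zero does not decrease $Z$, and it decreases $Y$ by at most $1/W_I$. Now round the coordinates in $J$, with the roles of $Y$ and $Z$ exchanged. The resulting vector is the indicator of the required set $U$. ∎

Before applying the lemma, we note why the conflicts are acyclic. A line with a low threshold wants entries that a line with a higher threshold rejects. The reverse cannot happen, because rows and columns rank entries by the same probabilities.

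**Theorem 3.** *For every probability matrix, there is a prediction $P$ with*
$$
\mathrm{Macro}(P)\ge\frac13\mathrm{Macro}^*-\frac1m,\qquad
\mathrm{Inst}(P)\ge\frac13\mathrm{Inst}^*-\frac1n .
$$

*Proof.* Take the rows as one side of a digraph and the columns as the other, and add a dummy vertex to each side. For every line $v$ and every $e\in O_v$, create an arc from $v$ of weight $w_v(e,|O_v|)$. Let $u$ be the other line through $e$. The arc ends at $u$ if $e\notin O_u$, and otherwise at the dummy vertex on the side of $u$. The weight leaving $v$ is $f_v^*\le1$.

No arc leaves a dummy vertex. If an arc for $e$ enters a line $v$ and an arc for $e'$ leaves it, then $e\notin O_v$ and $e'\in O_v$. So $e'$ strictly precedes $e$ in the order of entries. The digraph is therefore acyclic.

Let $U$ be given by Lemma 3. Predict each entry that lies in both its row's and its column's optimal set, and each entry whose arc is in the cut. For a line $v\in U$ we then have $P_v\subseteq O_v$. By Lemma 1(a), $f_v(P_v)$ is at least the weight of the cut arcs leaving $v$. Sum over the columns, and separately over the rows. ∎

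Section 7 shows that $1/3$ cannot be improved.

### 5.1 Consequences for Dependent Labels

Lemma 1(a) does not use independence, so the argument also applies to dependent labels.

**Corollary 3.** *Let $G$ have an arbitrary distribution.*

*(a) Suppose that $P^{\mathrm c}$ and $P^{\mathrm r}$ are obtained from one score matrix, using a threshold for each column and for each row respectively. Then some $P$ has $\mathrm{Macro}(P)\ge\mathrm{Macro}(P^{\mathrm c})/3-1/m$ and $\mathrm{Inst}(P)\ge\mathrm{Inst}(P^{\mathrm r})/3-1/n$.*

*(b) Some $P$ has $\mathrm{Macro}(P)\ge\mathrm{Macro}^*/4-1/m$ and $\mathrm{Inst}(P)\ge\mathrm{Inst}^*/4-1/n$.*

*Proof.* For (a), repeat the proof of Theorem 3, ordering entries by score and using the thresholded sets as the $O_v$. For (b), let the $O_v$ be arbitrary optimal sets. The digraph may now have cycles. However, $\pi\equiv1/2$ gives $Y=Z=1/4$, and the rounding step does not use acyclicity. ∎

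## 6 All Three Averages

We return to independent labels and combine the two methods. High lines are protected sparingly, since they remove entries from $M$. Low lines are protected more often, but the number of entries they may add is capped.

**Theorem 4.** *On every large sequence there are predictions with*
$$
\min(x,y,z)\ge\sqrt3-\tfrac32-o(1).
$$

*Proof.* Let $r=(\sqrt3-1)/2$. We use the relations
$$
r(1-r)=\frac{(1-r)^2}{1+2r}=\sqrt3-\frac32,\qquad
\frac{1-r}{2-r}\ge r,\qquad\frac{1-2r}{1-r}\ge r. \tag{1}
$$

*The sets requested by the lines.* For a high line, put $S_v=O_v$. For a low line, put $k_v=\lceil(a_v+2)/(1-r)\rceil$, and let $S_v$ be the initial segment of length $\max\{|M_v|,\min(|O_v|,k_v)\}$. Call a low line *truncated* if $|M_v|<k_v<|O_v|$. For $S\subseteq S_v$, define
$$
\varphi_v(S)=
\begin{cases}
2p(S)/(|S|+a_v+1)&\text{if $v$ is truncated},\\[2pt]
\sum_{e\in S}w_v(e,|S_v|)&\text{otherwise}.
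\end{cases}
$$
Lemma 1 gives $0\le\varphi_v(S)\le f_v(S)$.

Let $c_{v,e}$ be the largest change in $\varphi_v$ caused by adding or removing $e$, with $c_{v,e}=0$ for $e\notin S_v$. We claim that
$$
\sum_e c_{v,e}\le36f_v^*. \tag{2}
$$
If $v$ is not truncated, the sum equals $f_v(S_v)$. If $v$ is truncated, then $|S_v|\le5(a_v+1)$ and
$$
c_{v,e}\le\frac{2p_e}{a_v+1}+\frac{2p(S_v)}{(a_v+1)^2}.
$$
So the sum is at most $12p(S_v)/(a_v+1)\le36\varphi_v(S_v)$, which proves (2).

*A random prediction.* A set $H$ of lines, specified below, is never protected. Protect the other lines independently, with probability $r$ for high lines and $1-r$ for low lines. Form $P$ as follows.

- An entry $e\in M$ is predicted unless some protected line $v$ through it has $e\notin S_v$.
- An entry $e\notin M$ is predicted exactly when it lies in $S_v$ for a protected line $v$, its other line $u$ is unprotected, and an independent coin for $(v,e)$ lands heads. The probability of heads is $r/\Pr(u\text{ is unprotected})\le1$.

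Only high lines can remove entries from $M$. Given that $v$ is protected, we have $P_v\subseteq S_v$, and the entries of $S_v$ are predicted independently. Those in $M$ are predicted with probability at least $1-r$, and the others with probability exactly $r$.

*Expected scores.* Condition on $v$ being protected. There are four cases.

1. If $v$ is high, then $S_v\subseteq M$, so $\mathbb E\varphi_v(P_v)\ge(1-r)f_v^*$.
2. If $v$ is low and $|O_v|\le k_v$, then $S_v=O_v$, so $\mathbb E\varphi_v(P_v)\ge rf_v^*$.
3. If $v$ is low and $|M_v|\ge k_v$, then $S_v=M_v$. Lemma 2(a) and (1) give $\mathbb E\varphi_v(P_v)\ge\frac{1-r}{2-r}f_v^*\ge rf_v^*$.
4. If $v$ is truncated, put $\mu=p(O_v)/|O_v|$ and $k=|M_v|$. Then $\mathbb E|P_v|\le rk_v+(1-r)k$, and
$$
\mathbb E\,p(P_v)\ge r\,p(S_v)+(1-2r)p(M_v)\ge\mu\,\big(rk_v+(1-2r)k\big).
$$
Apply Jensen's inequality to the contribution of each entry, conditionally on that entry being predicted. Since $a_v+2\le(1-r)k_v$, we obtain
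$$
\mathbb E\varphi_v(P_v)\ge\frac{2\,\mathbb E\,p(P_v)}{\mathbb E|P_v|+a_v+2}
\ge2\mu\,\frac{rk_v+(1-2r)k}{k_v+(1-r)k}\ge2\mu r\ge rf_v^* .
$$

Now remove the conditioning. Let $\Phi_1$ be the sum of $\varphi_v(P_v)$ over protected columns, divided by $m\,\mathrm{Macro}^*$. Define $\Phi_2$ likewise for rows. Put $\Phi_3=p(P\cap M)/p(M)$ and $\Phi_4=|P\setminus M|/B$. With $\Gamma=\min(m\,\mathrm{Macro}^*,n\,\mathrm{Inst}^*)$, we have
$$
\mathbb E\Phi_1,\ \mathbb E\Phi_2\ge r(1-r)-\frac{|H|}\Gamma,\qquad
\mathbb E\Phi_3\ge(1-r)^2 .
$$
Since the masses of all lines sum to $2B$, we also have
$$
\mathbb E\Phi_4\le\frac{r(1-r)}B\sum_{v\text{ low}}k_v\le2r+o(1).
$$

*Concentration.* The random inputs are the protection decisions and the coins. We bound the effect of changing one input.

- For $m\,\mathrm{Macro}^*\cdot\Phi_1$, the bound is $f_v^*$ for a column $v$, and $\sum_v c_{v,(u,v)}$ for a row $u$. It is $c_{v,e}\le1$ for a coin of a column $v$, and zero for a coin of a row. The bounds for $\Phi_2$ are symmetric.
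- For $\Phi_3$, the bound is $p(M_v)/p(M)$ for a line $v$, and zero for a coin.
- For $\Phi_4$, let $D=\bigcup_v(S_v\setminus M)$. The bound is $|D_v|/B$ for a line $v$, and $1/B$ for a coin. Both $|D|$ and the number of coins are $O(B)$.

These bounds do not depend on $H$. For each $\Phi_t$ they sum to $O(1)$, using (2). Let $H$ consist of the lines whose bound for some $\Phi_t$ exceeds $\Gamma^{-1/2}$. Then $|H|=O(\Gamma^{1/2})=o(\Gamma)$. The bounds for all the remaining inputs are uniformly $o(1)$, so their squares sum to $o(1)$.

McDiarmid's inequality [11] states that a function of independent inputs with such bounds $b_i$ deviates from its mean by at least $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2/\sum b_i^2)$. Hence some outcome has all four $\Phi_t$ within $o(1)$ of their means. For this outcome $y\ge\Phi_1$ and $z\ge\Phi_2$, while Lemma 2(b) gives $x\ge\Phi_3/(1+\Phi_4+2/B)$. The result follows from (1). ∎

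## 7 Case Study: A Chain of Conflicts

This section constructs matrices that limit the guarantees of Theorems 3 and 4. Lines are arranged in levels. The entries that one level wants are numerous enough to ruin the scores of the next level.

Fix $\ell\in\{2,4\}$ and weights $\omega_0,\dots,\omega_{\ell-1}\in\{1,2\}$. Let $T\to\infty$, and let $N=N(T)$ be a sufficiently large multiple of $T^{17}$. Take disjoint sets of lines $V_0,\dots,V_\ell$ with $|V_t|=NT^{-2t}$. They are columns for even $t$ and rows for odd $t$. For $t<\ell$, put
$$
d_t=T^{-9}|V_{t+1}|,\qquad q_t=\omega_tT^{2t-8},\qquad\text{and let}\quad \Omega=2NT^{-9}.
$$

For each $t<\ell$, choose a set $E_t$ of entries between $V_t$ and $V_{t+1}$ with two properties.

- Each line of $V_t$ or $V_{t+1}$ is joined by $E_t$ to a fraction $(1\pm1/T)T^{-9}$ of the other level.
- For all $U\subseteq V_t$ and $U'\subseteq V_{t+1}$, the number of entries of $E_t$ between them is within $|V_t|d_t/T$ of $T^{-9}|U||U'|$.

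For fixed $T$, a random set of density $T^{-9}$ has both properties with probability tending to one as $N\to\infty$. Indeed, Hoeffding's inequality gives failure probability at most $2e^{-cN}$ for each line and $2e^{-cN^2}$ for each of the at most $4^N$ pairs, with $c=c(T)>0$.

Give the entries of $E_t$ probability $q_t$. Give the other entries between $V_0$ and $V_1$ probability $T^{-13}$. For each $t<\ell$, add $T^{19}d_t$ *padding* lines that cross $V_t$, with probability $T^{-18}$ at every crossing with $V_t$. All remaining entries are zero.

**Lemma 4.** *The optimal scores of the padding lines and of $V_\ell$ total $o(\Omega)$. For $t<\ell$,*
$$
\sum_{v\in V_t}f_v^*\ge(\omega_t-o(1))\,\Omega .
$$
*Given a prediction $P$ and $t<\ell$, let $U_t$ be the set of lines in $V_t$ with at most $T^2d_t$ predictions. Put $U_\ell=\emptyset$ and $\pi_t=|U_t|/|V_t|$. Then, uniformly in $P$,*
$$
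\sum_{v\in V_t}f_v(P_v)\le\big(\omega_t\,\pi_t(1-\pi_{t+1})+o(1)\big)\,\Omega .
$$

*Proof.* We use Lemma 1(b) throughout. A line scores at most twice its largest probability. So the padding lines total at most $\sum_t2Td_t=O(\Omega/T)$, and $V_\ell$ totals at most $2q_{\ell-1}|V_\ell|=O(\Omega/T)$.

Let $v\in V_t$ with $t<\ell$. Padding contributes $Td_t$ to its mass. The set $E_t$ contributes $O(d_t)$, and $E_{t-1}$, when present, contributes $O(q_{t-1}T^4d_t)=O(d_t)$. Entries of probability $T^{-13}$ contribute at most $d_t$. Thus $Td_t\le a_v\le(T+O(1))d_t$. Predicting the entries of $E_t$ in $v$ scores $(2-o(1))q_t/T$. Since $2q_t|V_t|/T=\omega_t\Omega$, the lower bound follows.

For the upper bound, the entries of $v$ outside $E_t$ have probability $O(q_t/T^2)$, so they contribute $O(q_t/T^2)$ to its score. If $v\notin U_t$, its entries in $E_t$ also contribute $O(q_t/T^2)$. Over $V_t$, these contributions total $O(\Omega/T)$.

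It remains to count the predicted entries of $E_t$ in lines of $U_t$. Each contributes at most $2q_t/(Td_t)$. At most $|V_{t+1}|T^2d_{t+1}=T^{-2}|V_t|d_t$ of them lie in a line of $U_{t+1}$, and none do if $t+1=\ell$. By the second property of $E_t$, the others number at most $(\pi_t(1-\pi_{t+1})+1/T)|V_t|d_t$. Multiplying gives the claim. ∎

For fixed $T$, the dimensions and $\Omega$ grow linearly in $N$, while $B$ grows quadratically. So the sequence is large when $N(T)$ grows fast enough. The same is true of the enlarged matrices in Theorem 6.

**Theorem 5.** *There is a large sequence on which every prediction has $\min(y,z)\le1/3+o(1)$.*

*Proof.* Take $\ell=4$ and $(\omega_0,\omega_1,\omega_2,\omega_3)=(1,2,2,1)$. Lemma 4 gives
$$
3y\le1-\pi_1+2\pi_2(1-\pi_3)+o(1),\qquad
3z\le2\pi_1(1-\pi_2)+\pi_3+o(1).
$$
If both right sides exceeded $1$ without their error terms, we would have
$$
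2\pi_2(1-\pi_3)>\pi_1,\qquad2\pi_1(1-\pi_2)>1-\pi_3 .
$$
Then $\pi_1$ and $1-\pi_3$ would be positive. Multiplying would give $4\pi_2(1-\pi_2)>1$, which is impossible. ∎

The next theorem shows that three averages are strictly harder to reconcile than any two.

**Theorem 6.** *There is a large sequence on which every prediction has $\min(x,y,z)\le2-\sqrt3+o(1)$.*

*Proof.* Take $\ell=2$ and $\omega_0=\omega_1=2$. Add sets of rows $R,R'$ and sets of columns $C,C'$, with
$$
|R|=|C|=NT^9,\qquad|R'|=|C'|=NT^{-9}.
$$
Put probability $T^{-19}$ on $R\times C$, probability $T^{-18}$ on $R\times C'$ and $R'\times C$, and zero on the other new entries. Each line of $R$ or $C$ has mass $(1+o(1))a$, where $a=NT^{-10}$. Also $B=(1+o(1))N^2/T$.

Suppose that $P$ has $\kappa N^2/T$ entries in $R\times C'$ and $\kappa'N^2/T$ entries in $R'\times C$. A row of $R$ with $s$ predictions in $C'$ scores at most
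$$
\frac{2T^{-18}s}{s+a-1}+2T^{-19}.
$$
The average of $s$ is $\kappa a$, so by concavity these rows total at most $(\kappa/(1+\kappa)+o(1))\Omega$. Predicting exactly $R\times C'$ gives them a total of $(1-o(1))\Omega$. The same holds for $C$, with $\kappa'$ in place of $\kappa$. The lines of $R'$ and $C'$ total $o(\Omega)$. Put $\sigma=1-(1-\pi_0)(1-\pi_1)$. Together with Lemma 4, these bounds give
$$
3(y+z)\le2\sigma+\frac\kappa{1+\kappa}+\frac{\kappa'}{1+\kappa'}+o(1). \tag{3}
$$

For micro F1, predicting all $N^2T^{-2}$ entries between $V_0$ and $V_1$ shows that $\mathrm{Micro}^*\ge(2-o(1))T^{-14}$. The predictions of $P$ in lines of $U_0\cup U_1$ number $o(N^2T^{-2})$. So $P$ contains at most a fraction $1-\sigma+o(1)$ of the entries between $V_0$ and $V_1$. The set $E_0\cup E_1$ has mass $O(N^2T^{-19})$. Entries that are neither in this set nor between $V_0$ and $V_1$ have probability at most $T^{-18}$. Lemma 1(b) therefore gives
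$$
x\le\frac{1-\sigma}{1+\kappa+\kappa'}+o(1). \tag{4}
$$

Let $c=2-\sqrt3$, so that $(1-c)^2=2c$. If the fraction in (4) is at most $c$, we are done. Otherwise $\sigma+c(\kappa+\kappa')\le1-c$. The tangent to $u/(1+u)$ at $u=c/(1-c)$ gives $u/(1+u)\le c^2+2cu$ for all $u\ge0$. Substituting in (3),
$$
3(y+z)\le2\sigma+2c(\kappa+\kappa')+2c^2+o(1)\le2(1-c+c^2)+o(1)=6c+o(1).
$$
Hence $\min(y,z)\le c+o(1)$. ∎

## 8 Discussion

A prediction that is optimal for one average of F1 can be nearly worthless for another, and optimizing a weighted sum need not help. Nevertheless, on large batches one prediction always retains a constant fraction of all three optima. For each pair of averages we have found the best constant, and for the pairs involving micro F1 the whole worst-case trade-off.

The rule of Theorem 1 also limits the overprediction reported in [10]. At $\theta=(3-\sqrt5)/2$, a label with $a$ expected positives receives at most $\lceil0.62(a+1)\rceil$ predictions, unless micro F1 itself calls for more.

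The results have limits. The optimal scores in our extremal matrices tend to zero, so better fractions may be available when the classifier is accurate. The finite guarantee for micro and per instance F1 carries a factor $B/(B+n+2)$, which matters when instances have few labels. We have not determined the exact constant for all three averages, which lies between $\sqrt3-3/2$ and $2-\sqrt3$. Under arbitrary label dependence, the constant for macro and per instance F1 lies between $1/4$ and $1/3$, and its value is also open.
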